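# Floating-Point Neural Networks Are Interval Universal Exactly When Single Neurons Separate the Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hwang, Lee, Park, Park and Saad proved an interval universal approximation (IUA) theorem over floats. Under a sufficient condition on the activation, every function on the floats of $[-1,1]^d$ has a network whose interval analysis is exact on all boxes. We turn this into a characterization. Under a mild hypothesis on the values of the activation, IUA holds on a domain if and only if every cut between consecutive inputs is separated by a single neuron. Four layers then suffice. Three layers suffice for every activation covered by the earlier theorem, and for standard activations on the whole space of finite inputs in the usual formats of 16 or more bits. Two layers are insufficient for every activation. In the three-layer cases, every robust classifier also has a provably robust implementation with one hidden layer.

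**Keywords:** Neural networks · Floating point · Interval analysis · Universal approximation · Provable robustness

## 1 Introduction

**Background.** Interval analysis certifies a network by pushing a box of inputs through its layers. IUA theorems show that the imprecision of this procedure need not restrict what can be certified. The first such theorems assumed real arithmetic [5, 6]. Hwang et al. [1] proved one for floating-point arithmetic, where the analysis can even be made exact.

**Key challenges.** The hypothesis of [1] is not necessary, as its authors point out. It requires an exact zero of the activation, a global threshold, and a Lipschitz-type bound. Their construction cleans up intermediate values by iterating a contraction through successive layers, and its depth grows with the dimension. Apart from the identity activation, it treats only inputs in $[-1,1]^d$. Other work gives small depths and large domains for *pointwise* representation [2–4]. Those results do not control interval analysis, which also evaluates combinations of hidden values that no input produces.

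**This work.** We identify the obstruction to exact interval analysis and locate it in the first layer. When it is absent, we show that *one floating-point sum* can evaluate an arbitrary disjunction of conjunctions of first-layer tests, with no loss in interval precision. One more sum produces the target values.

**Contributions.**

- We give a necessary and sufficient condition for IUA, for all activations that meet a mild range condition (Theorem 1).
- We reduce the depth to three under the hypotheses of [1], and prove that no activation allows depth two (Theorems 1 and 2).
- We extend IUA to all finite inputs for standard activations, and to activations that have no zero or no global threshold (Corollary 1).
- We obtain provably robust classifiers with one hidden layer (§4).

## 2 Preliminaries

We use the computational model of [1].

### 2.1 Floating Point

Fix a binary format with $E$ exponent bits and precision $p=M+1$, including subnormals. Put $e_{\max}=2^{E-1}-1$ and $e_{\min}=1-e_{\max}$. We assume
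$$2\le M\le 2^E-9.$$
This covers every format allowed in [1], as well as $(E,M)=(5,2)$ and $(4,3)$.

Let $\mathbb F$ be the finite floats, $\mathbb F^*=\mathbb F\cup\{\pm\infty\}$, and $\overline{\mathbb F}=\mathbb F^*\cup\{\bot\}$, where $\bot$ is NaN. The map $\mathrm{rnd}$ and the operations $\oplus,\ominus,\otimes$ round to nearest, with ties to even. The smallest and largest positive finite floats are $\omega$ and $\Omega$, and $\varepsilon=2^{-p}$. The neighbors of $x$ are $x^-$ and $x^+$. Intervals of floats are written $[x,y]$.

Put $T=e_{\max}-e_{\min}$, so that $T\ge\max\{13,p+5\}$. For $0\le e\le T$ define
$$g_e=2^e\omega,\qquad A_e=2^pg_e,\qquad R=A_{T-4}=2^{e_{\max}-3}.$$
Consecutive floats have gap $g_0$ in $[0,A_0]$ and gap $g_e$ in $[A_{e-1},A_e]$. We have $\Omega=A_T-g_T$, and we assign gap $g_T$ to the pair $\Omega,\infty$. The *level* of $x$ is the least $e$ with $|x|\le A_e$; the infinities have level $T$. A float is *even* if its last significand bit is zero.

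We use three standard facts.

- **(F1)** If $x,x^+$ have gap $g$ and $g/2<c\le g$, then $x\oplus c=x^+$ for finite $x$, and $x^+\ominus c=x$ for finite $x^+$.
- **(F2)** A float of level at least $e$ is unchanged by adding $c$ with $|c|<g_e/2$. If it is even, equality is allowed. Also, $A_{e-1}\oplus c=A_{e-1}$ for $-g_e/4\le c\le g_e/2$.
- **(F3)** If $x,x'\in\mathbb F$, $|x|\ge|x'|$, and $y=x\oplus x'$ is finite, then $y-x$ and $x+x'-y$ are floats (Fast2Sum [9, 10]).

### 2.2 Neural Networks

An *affine form* is an expression $(w_1\otimes y_1)\oplus\cdots\oplus(w_n\otimes y_n)\oplus b$ with parameters in $\mathbb F$, evaluated from left to right. Its products are called *summands*. Given $\sigma:\overline{\mathbb F}\to\overline{\mathbb F}$, a *$\sigma$-network of depth $L$* consists of $L$ layers of affine forms, with $\sigma$ applied coordinatewise after all but the last.

### 2.3 Interval Semantics

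An abstract value is an interval in $\mathbb F^*$ or $\top=\overline{\mathbb F}$. Each of $\oplus,\otimes,\sigma$ acts on abstract values by returning the smallest abstract value that contains its image. Applying these operations to a network $\nu$ on a box $B$ gives $\nu^\sharp(B)$. This semantics is monotone under inclusion. It is also sound for any sequence of layers: concrete inputs in the abstract input give outputs in the abstract output.

Monotonicity of $\oplus$ gives the following.

- **(F4)** If all summands have finite intervals, the lower endpoint of an affine form is obtained by running the sum on their lower endpoints. The same holds for upper endpoints.

Suppose all neurons in a layer have finite intervals. Then each form of the next layer can use any ordered list of those neurons, with repetitions: give the form its own block of copies and zero weights elsewhere. We use this without further mention.

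Throughout, $\mathcal X\subseteq\mathbb F$ is an interval containing $\pm\omega$. A network $\nu$ is *exact* for $f:\mathcal X^d\to\mathbb F^*$ if
$$\nu^\sharp(B)=[\min f(B),\max f(B)]\qquad\text{for every box }B\subseteq\mathcal X^d.$$
In particular, $\nu=f$ on $\mathcal X^d$.

## 3 Interval Universal Approximation Over Floats

### 3.1 Conditions on Activation Functions

**Condition 1.** The activation $\sigma$ satisfies:

- **(R1)** There are $t_0,t_1\in\mathbb F$ such that $K=|\sigma(t_1)|$ obeys $\varepsilon/2+2\varepsilon^2\le K\le5/4$ and $|\sigma(t_0)|\le K/256$. Moreover, $\sigma(t)$ is between $\sigma(t_0)$ and $\sigma(t_1)$ whenever $t$ is between $t_0$ and $t_1$.
- **(R2)** If $t\in\mathbb F$ and $\sigma(t)\notin\mathbb F$, then $\sigma$ is constant on $[t,\infty]$ or on $[-\infty,t]$.

Condition (R1) weakens (C1) of [1], which requires $\sigma(t_0)=0$. Condition (R2) is vacuous when $\sigma(\mathbb F)\subseteq\mathbb F$, and it is used only to prove necessity. The following property replaces the threshold and Lipschitz conditions (C2) and (C3) of [1].

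**Definition 1.** A *cut* of $\mathcal X$ is a float $z$ with $z,z^+\in\mathcal X$. Its sides are $\mathcal X_{\le z}$ and $\mathcal X_{>z}$. A neuron $u(x)=\sigma((w\otimes x)\oplus b)$ *separates* $z$ if
$$u^\sharp(\mathcal X)\subseteq\mathbb F\qquad\text{and}\qquad u^\sharp(\mathcal X_{\le z})\cap u^\sharp(\mathcal X_{>z})=\emptyset.$$
It does so *with headroom* if, for some $\lambda\in\mathbb F$, the product $v=\lambda\otimes u$ still has disjoint intervals on the two sides and $v^\sharp(\mathcal X)\subseteq[-R,R]$. We say $\sigma$ *separates $\mathcal X$ (with headroom)* if every cut has such a neuron.

Headroom is automatic for activations bounded by $R$. The next lemma helps to decide separation. Its first part extends [1, Lemma 6].

**Lemma 1.**

(a) Let $z,z^+$ and $\eta,\eta^+$ be finite, with gaps $g$ and $g'<g_T$, and suppose $g'/g\in\mathbb F$. There are floats $w=\pm g'/g$ and $b$, with $|b|<2^pg'$, such that $x\mapsto(w\otimes x)\oplus b$ maps $\{z,z^+\}$ onto $\{\eta,\eta^+\}$.

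(b) If $\sigma((w\otimes x)\oplus b)$ separates the cut $0$, then $|w|>1/2$ and $|b|\le16$. Moreover, $b'=(w\otimes\omega)\oplus b$ satisfies $|b'|\le20$ and $\sigma(b')\ne\sigma(b)$.

**Corollary 1.** The activations below satisfy Condition 1. Named activations are correctly rounded.

1. Every activation satisfying [1, Condition 1] separates $[-1,1]$ with headroom.
2. The identity, ReLU, LeakyReLU (with slope in $[0,1]$), ELU, GELU, SiLU and Mish separate $\mathbb F$, with headroom if $M\ge4$. Sigmoid and tanh separate $\mathbb F$ with headroom.
3. Sine separates $[-1,1]$ with headroom. For $E\ge5$, so does squareplus $(t+\sqrt{t^2+4})/2$ [12]. Neither satisfies [1, Condition 1].
4. Sine separates no $\mathcal X\supseteq[-128,128]$.

Both statements are proved in §A.

### 3.2 Main Result

**Theorem 1.** *Let $\sigma$ satisfy Condition 1. The following are equivalent.*

- *(a) For every $d$, every $f:\mathcal X^d\to\mathbb F^*$ has an exact $\sigma$-network.*
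- *(b) Every $f:\mathcal X^2\to\{0,1,2,3\}$ has an exact $\sigma$-network.*
- *(c) $\sigma$ separates $\mathcal X$.*
- *(d) For every $d$, every $f:\mathcal X^d\to\mathbb F^*$ has an exact $\sigma$-network of depth four.*

*If $\sigma$ separates $\mathcal X$ with headroom, depth three suffices in (d).*

We prove this in §5. The next theorem, proved in §B, shows that depth three is optimal and that range restrictions like those in (R1) are unavoidable.

**Theorem 2.** *Let $\sigma:\overline{\mathbb F}\to\overline{\mathbb F}$ be arbitrary, and let $\mathcal X\supseteq[-1,1]$.*

1. *Some $f:\mathcal X^2\to\mathbb F^*$ has no exact $\sigma$-network of depth at most two.*
2. *If statement (a) of Theorem 1 holds, then $\sigma$ takes a finite value of magnitude at least $\varepsilon/2+2\varepsilon^2$, and a nonzero value of magnitude less than $3/2$.*

### 3.3 Comparison With Existing Results

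| Result | Semantics | Activations | Domain | Depth |
|---|---|---|---|---|
| [1, Theorem 1] | interval | sufficient condition | $[-1,1]^d$ | grows with $d$ |
| [2, 3] | pointwise | range condition and distinguishability | distinguishable domains | 4 |
| [4] | pointwise | ReLU | $\mathbb F^d$ | 3 |
| Theorem 1 | interval | characterized under Condition 1 | every feasible $\mathcal X^d$ | 3 with headroom, otherwise at most 4 |

Theorem 1 and Corollary 1(1) contain the main theorem of [1], with depth three.

Some limits remain. Condition 1 is a standing hypothesis, and we do not claim that all of it is necessary. We do not know whether depth four is ever needed. As in [1], the summation order is fixed and the networks are extremely wide.

## 4 Implications of the IUA Characterization

### 4.1 Provable Robustness With One Hidden Layer

**Corollary 2.** Let $\sigma$ satisfy Condition 1 and separate $\mathcal X$ with headroom. For every classifier $\kappa:\mathcal X^d\to\{1,\dots,n\}$, there is a depth-two $\sigma$-network $\nu$ with $n$ outputs such that $\nu^\sharp(B)$ is the single vector $\mathbf e_i$ whenever $\kappa\equiv i$ on the box $B$.

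*Proof.* The separating neurons provide the tests needed in Lemma 5 below. Apply that lemma to each $\kappa^{-1}(i)$ with $(\alpha,\beta)=(0,1)$. ∎

Thus interval analysis certifies every $\ell_\infty$-robustness property of $\kappa$ on a network with one hidden layer. This strengthens [1, Theorem 2]. The analogous statement is false for real ReLU networks, even for finitely many labeled points on a line [7].

### 4.2 Interval-Completeness in Constant Depth

Programs built from $\oplus$, $\otimes$ and constants can exactly realize the interval map of any $f:\mathbb F^d\to\mathbb F^*$ [1, Theorem 3]. Applying Theorem 1 to the identity activation restricts these programs further.

**Corollary 3.** If $M\ge4$, the program can be chosen so that every multiplication is by a constant and every input-to-output path contains at most three multiplications.

## 5 Proof of the IUA Characterization

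The implications (d)⇒(a)⇒(b) are immediate. We prove (b)⇒(c) in §5.1. Sections 5.2–5.4 assume Condition 1 and (c), and construct the networks.

### 5.1 Necessity of Separation

**Lemma 2.** Under (R2), statement (b) implies statement (c).

*Proof.* Fix a cut $z$, and take a network that is exact for
$$f(x_1,x_2)=2\cdot\mathbf 1[x_1>z]+\mathbf 1[x_2\ne0].$$
It has a hidden layer, since $f$ is not monotone in $x_2$. We use the following observation.

(∗) If $f$ takes different constant values on two boxes, then after each affine or activation layer some coordinate has disjoint intervals on those boxes.

Otherwise the two abstract vectors would share a concrete vector. By soundness of the remaining layers, the output intervals would intersect.

Apply (∗) to $\mathcal X_{\le z}\times\{0\}$ and $\mathcal X_{>z}\times\{0\}$. Some first-layer neuron $\sigma(P)$, with $P=(w_1\otimes x_1)\oplus(w_2\otimes x_2)\oplus b$, has disjoint intervals on them. It remains to show that $u(x)=\sigma((w_1\otimes x)\oplus b)$ satisfies $u^\sharp(\mathcal X)\subseteq\mathbb F$.

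Suppose not. Then $\tau=\sigma(t)\notin\mathbb F$ for some $t\in P^\sharp(\mathcal X\times\{0\})\subseteq\mathbb F^*$. The conclusion of (R2) holds for $t$, trivially so if $t$ is infinite. By symmetry, assume $\sigma\equiv\tau$ on $[t,\infty]$.

Some endpoint $x_1$ of $\mathcal X$ has $P(x_1,0)\ge t$. Choose $x_2=\pm\omega$ so that the finite number $w_2\otimes x_2$ is nonnegative. Then $P(x_1,x_2)\ge t$ as well, so the neuron equals $\tau$ at both points.

A second-layer form with weight $w$ on this neuron therefore evaluates to $w\otimes\tau$ or to $\bot$ at each point. In either case its abstract value contains $w\otimes\tau$. Since $f(x_1,0)\ne f(x_1,x_2)$, this contradicts (∗). ∎

### 5.2 Thresholds Inside a Sum

A pair of distinct finite floats is *wide* if one is below $-4R$ and the other is above $4R$. Otherwise it is *narrow*. The following lemma, proved in §C, is our only use of (R1).

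**Lemma 3.** For each $0\le e\le T$ there are $w_e\in\mathbb F$ and a narrow pair $\eta_e,\theta_e$ with the following properties. Between $\eta_e$ and $\theta_e$, the values of $\sigma$ are finite and lie between $\sigma(\eta_e)$ and $\sigma(\theta_e)$. The numbers $l_e=w_e\otimes\sigma(\eta_e)$ and $c_e=w_e\otimes\sigma(\theta_e)$ satisfy
$$-g_e/4<l_e<g_e/2<c_e\le g_e,\qquad l_e=0\ \ (e\le3),\qquad c_e<g_e\ \ (e\ge3).$$

In particular, $c_0=\omega$ and $c_1=2\omega$. A neuron with zero weights and bias $\theta_e$ supplies the constant summands $\pm c_e$ to the next layer.

A *chain* is a map $s\mapsto s\oplus a_1\oplus\cdots\oplus a_n$ with every $a_i\in\{\pm c_0,\dots,\pm c_T\}$. It is a *$k$-chain* if it uses only $\pm c_0,\dots,\pm c_k$. Chains are nondecreasing. By (F2),
$$\text{for }3\le k<T,\text{ a $k$-chain maps }[-A_k,A_k]\text{ into itself and fixes all other points of }\mathbb F^*.\tag{1}$$
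By (F1), a finite float $x$ can be taken to any other float $y$ one neighbor at a time. We call this chain the *walk* from $x$ to $y$. It is a $k$-chain if both have level at most $k$, and all its constants have the sign of $y-x$.

**Lemma 4.** Let $k\in\{T-2,T-1\}$, and let $t$ be a float with $-A_k\le t<A_k$. Call $[-A_k,t]$ the lower class and $(t,A_k]$ the upper class.

(a) For every float $0<y\le A_k$, some $k$-chain sends the two classes to $0$ and $y$, respectively. Another sends them to $-y$ and $0$.

(b) If $k=T-1$ and $\alpha<\beta$ is narrow, some chain followed by the addition of one bias sends the classes to $\alpha$ and $\beta$, respectively.

*Proof.* Negating all constants conjugates a chain by $s\mapsto-s$. Hence, if $(x,y)$ can be reached for every $t$, so can $(-y,-x)$.

*Moving a cut.* Let $x^-,x,x^+$ be finite with $x-x^-=g_e$. Subtracting $c_e$ sends $x$ to $x^-$. We claim it sends $x^+$ to a float at least $x$. This is clear if $x^+-x\ge g_e$. The only other case is $x=-A_{e-1}$. There $x^+-c_e\ge x-g_e/2$, and the latter rounds to the even float $x$.

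By iteration and reflection, a $k$-chain moves the cut $t$ to any other cut of $[-A_k,A_k]$, keeping each class on its own side.

*Collapsing the classes.* Apply the following chains in order. By (1), all values stay in $[-A_k,A_k]$.

1. Move the cut so that the lower class is below $-A_{k-1}$ and the upper class is at least $-A_{k-1}$.
2. Walk from $-A_{k-1}$ to $A_{k-1}$. The lower class is fixed, and the upper class becomes at least $A_{k-1}$.
3. Subtract $c_k$ exactly $2^{p-1}$ times. The lower class collapses to $-A_k$. The upper class stays nonnegative, since $(jg_k)\ominus c_k\ge(j-1)g_k$ for $1\le j\le 2^{p-1}$.
4. Walk from $0$ to $A_{k-1}$. This fixes $-A_k$ and makes the upper class at least $A_{k-1}$.
5. Add $c_k$ exactly $2^{p-1}$ times. The classes become the points $-A_{k-1}$ and $A_k$.
6. Walk from $-A_{k-1}$ to $0$. We reach the pair $(0,A_k)$.

*Part (a).* Suppose we have reached $(0,y)$, where $y$ has level $e\ge1$. The walks from $0$ to $c_e$ and from $-c_e$ to $0$ use positive constants at most $g_e/2$. They therefore fix every even float that is at least $A_{e-1}$.

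If $y$ is even, walk from $0$ to $c_e$ and then subtract $c_e$. Otherwise $y^-$ is even, so subtract $c_e$ and then walk from $-c_e$ to $0$. Both procedures give $(0,y^-)$.

We can thus descend to $(0,A_0)$. For $0<y<A_0$, adding $\omega$ repeatedly gives $(A_0-y,A_0)$. Subtracting it equally often gives $(0,y)$. Reflection completes (a).

*Part (b).* First, $(0,y)$ is reachable for every finite $y>0$. Indeed, if $A_{T-1}\le y<\Omega$, adding $c_T$ and walking from $c_T$ to $0$ turns $(0,y)$ into $(0,y^+)$.

By reflection, assume $|\alpha|\le\beta$. Narrowness then gives $\alpha\ge-A_{T-2}$. If $\alpha\le A_{T-1}<\beta$, reach $(0,\beta)$, walk from $0$ to $\alpha$, and use bias zero.

In all other cases $\beta-\alpha\le\Omega$. Put
$$y=\beta\ominus\alpha>0,\qquad b=\beta-y,\qquad r=y-(\beta-\alpha).$$
These are floats by (F3), and adding $b$ sends $(r,y)$ exactly to $(\alpha,\beta)$. It remains to reach $(r,y)$ when $r\ne0$. Let $e$ be the level of $y$, so that $|r|\le g_e$.

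- If $e\ge2$, the walk from $0$ to $r$ is an $(e-2)$-chain. It fixes $y$ by (F2).
- If $e=1$, then $y$ results from a tie or equals $A_1$, so it is even. The walk from $0$ to $r$ uses only $\pm\omega$ and fixes $y$.
- If $e=0$, then $(r,y)=(-\omega,A_0)$. Reach $(0,A_0+4\omega)$, whose second entry is even. Walk from $0$ to $3\omega$, and subtract $2\omega$ twice. ∎

### 5.3 Indicators of Arbitrary Sets

A *half-space* is a set $\{x\in\mathcal X^d:x_i\le z\}$ or its complement, where $z$ is a cut. A *test* for a half-space $H$ is a summand $v$, together with a float $t$, such that for all boxes $B\subseteq\mathcal X^d$,
$$v^\sharp(B)\subseteq[-R,R],\qquad B\subseteq H\Rightarrow v^\sharp(B)\subseteq(t,R],\qquad B\cap H=\emptyset\Rightarrow v^\sharp(B)\subseteq[-R,t].$$
Necessarily $-R\le t<R$. Soundness gives
$$\min v^\sharp(B)>t\iff B\subseteq H,\qquad\quad\max v^\sharp(B)>t\iff B\cap H\ne\emptyset.\tag{2}$$
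If $u$ separates $z$ with headroom, the summands $(\pm\lambda)\otimes u(x_i)$ give tests for both half-spaces at $z$.

**Lemma 5.** Suppose a hidden layer supplies tests for all half-spaces. For every $S\subseteq\mathcal X^d$ and every narrow pair $\alpha<\beta$, there is an affine form $P_S$ in the next layer with
$$P_S^\sharp(B)=\begin{cases}\{\alpha\}&\text{if }B\cap S=\emptyset,\\ \{\beta\}&\text{if }B\subseteq S,\\ [\alpha,\beta]&\text{otherwise.}\end{cases}$$

*Proof.* We use the running sum as a machine with three states:
$$\text{failed}=-2R,\qquad\text{active}=0,\qquad\text{accepted}=6R.$$
Note that $4R=A_{T-2}$ and $8R=A_{T-1}$. Let $\Theta_t$ be the $(T-2)$-chain of Lemma 4(a) that sends $[-4R,t]$ to $-2R$ and $(t,4R]$ to $0$. By (1), it fixes every float above $4R$.

*Restoring the accepted state.* Put $c=c_{T-1}$, so that $c<g_{T-1}\le R$. The chains
$$U(s)=\Theta_{-R}(s\oplus c),\qquad D(s)=\Theta_{-2R}(s\ominus c)$$
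both fix $-2R$ and $0$. The chain $U$ fixes $8R$ and moves every float in $(4R,8R)$ to its successor. The chain $D$ moves every float in $(6R,8R]$ to its predecessor.

Let $\Psi$ consist of $2^{p-1}$ copies of $U$ followed by $2^{p-2}$ copies of $D$. It fixes $-2R$ and $0$, and sends all of $(4R,8R]$ to $6R$.

*Reading a test.* To read $(v,t)$, append the summand $v$, then $\Theta_t$, then $\Psi$. Consider any value $v\in[-R,R]$.

- The failed state becomes a float in $[-3R,-R]$, which is at most $t$. It returns to failed.
- The active state becomes $v$. It returns to active if $v>t$ and becomes failed otherwise.
- The accepted state becomes a float in $[5R,7R]$. It returns to accepted.

*Closing a conjunction.* Lemma 4(a), with $k=T-1$ and $t=-2R$, gives a chain $\Gamma$ that sends failed to active and sends the other two states to accepted.

*Assembling the form.* List all boxes $C\subseteq S$. Write each as the intersection of its at most $2d$ bounding half-spaces. Starting from $0$, read the tests of each $C$ in turn, applying $\Gamma$ after each box. The sum ends at $6R$ if all tests of some $C$ exceed their thresholds, and at $0$ otherwise. Finish with the chain and bias from Lemma 4(b) that send $(0,6R)$ to $(\alpha,\beta)$.

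This description holds for arbitrary values of the tests in $[-R,R]$. By (F4), it applies separately to the lower and upper endpoints.

By (2), the lower run accepts exactly when $B\subseteq C$ for some listed $C$. Since all boxes in $S$ are listed, this means $B\subseteq S$. The upper run accepts exactly when $B$ meets every bounding half-space of some listed $C$. Checking coordinatewise, this means that $B$ meets some $C$, that is, $B\cap S\ne\emptyset$. ∎

### 5.4 Arbitrary Target Functions

**Lemma 6.** If hidden layer $L$ supplies tests for all half-spaces, every $f:\mathcal X^d\to\mathbb F^*$ has an exact network of depth $L+2$.

*Proof.* Fix $S\subseteq\mathcal X^d$ and $e$. Apply Lemma 5 with $\{\alpha,\beta\}=\{\eta_e,\theta_e\}$, to $S$ if $\eta_e<\theta_e$ and to its complement otherwise. Applying $\sigma$ and the weight $w_e$ gives a summand for layer $L+2$. Its interval is $\{c_e\}$ on boxes inside $S$, $\{l_e\}$ on boxes disjoint from $S$, and $[l_e,c_e]$ on all other boxes.

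For each positive $y\in\mathbb F^*$ of level $e$, define nondecreasing functions on $\mathbb F^*$ by
$$V_y(\xi)=\begin{cases}c_e&\xi\ge y,\\ l_e&\xi<y,\end{cases}\qquad\qquad V_{-y}(\xi)=\begin{cases}-c_e&\xi\le-y,\\ -l_e&\xi>-y.\end{cases}$$
Take $S=\{f\ge y\}$, or take $S=\{f\le-y\}$ and negate the weight. For each such $V$, this gives a summand whose interval on $B$ is $[V(\min f(B)),V(\max f(B))]$. By (F4), it suffices to arrange these functions and the constants $\pm c_e$ into a sum that evaluates to $\xi$ for every $\xi\in\mathbb F^*$.

Run stages $e=T,T-1,\dots,4$. Before stage $e$, the sum will equal $\xi$ if $\xi$ has level greater than $e$, and $0$ otherwise. Stage $e$ consists of:

1. the walk from $0$ to $A_{e-1}$;
2. the summands $V_y(\xi)$, for all positive $y$ of level $e$ in increasing order;
3. the walk from $A_{e-1}$ to $-A_{e-1}$;
4. the summands $V_{-y}(\xi)$, with $y$ in the same order;
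5. the walk from $-A_{e-1}$ to $0$.

We check the invariant using (F1), (F2) and (1).

- If $\xi$ has level greater than $e$, it absorbs all these summands, since their magnitudes are below $g_e$.
- If $\xi>0$ has level $e$, step 2 climbs from $A_{e-1}$ to $\xi$. After that, $\xi$ absorbs $\pm l_e$ and is fixed by the walks.
- In the other cases, step 2 adds only $l_e$, which $A_{e-1}$ absorbs. If $\xi<0$ has level $e$, step 4 descends to $\xi$, where the sum remains. If $\xi$ has smaller level, step 4 leaves $-A_{e-1}$ unchanged and step 5 returns to $0$.

Finally, append $V_y(\xi)$ for all $0<y\le A_3$ in increasing order, and then the corresponding $V_{-y}(\xi)$. Their magnitudes are below $g_3$, so values of level at least four absorb them. For all other $\xi$, the sum walks from $0$ to $\xi$, because $l_0=\dots=l_3=0$. The output bias is zero. ∎

Without headroom we need one more fact, proved in §C.

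**Lemma 7.** For consecutive finite floats $t,t^+$ there is a float $\lambda>0$ with $\lambda\otimes t<\lambda\otimes t^+$ and $\lambda\otimes\Omega\le A_{T-1}$.

*Proof of Theorem 1.* With headroom, the first hidden layer supplies all tests, and Lemma 6 gives depth three.

In general, let $u$ separate a cut. Apply Lemma 7 to the maximum $t$ of the lower of its two intervals. The summand $\lambda\otimes u(x_i)$ has disjoint intervals on the two sides and always stays in $[-A_{T-1},A_{T-1}]$.

By Lemma 4(b) and (F4), a second-layer form sends one side to $\eta_0$ and the other to $\theta_0$, and always stays between these two points. Applying $\sigma$ and $w_0$ gives a summand with interval $\{0\}$ on one side and $\{\omega\}$ on the other, always contained in $[0,\omega]$. This summand and its negative are tests for the two half-spaces.

So the second hidden layer supplies all tests, and Lemma 6 gives depth four. Together with Lemma 2, this proves the theorem. ∎

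## 6 Related Work

**Universal approximation.** Pointwise universality over floats was proved for ReLU and step networks in [8], and for general activations in [2, 3]. The latter papers introduce distinguishability of pairs of inputs in the first layer. This is the model for our necessary condition, in which one neuron must separate two whole intervals. Their positive results include sine, for which IUA fails on large domains by Corollary 1(4). Unlike ours, the results of [3] allow arbitrary summation orders.

Park, Park and Hwang [4] show that the minimum pointwise depth for ReLU on $\mathbb F^d$ is three, and that two layers can suffice for smaller domains or codomains. Our upper bound adds exactness on every box, and our lower bound holds for every activation.

**Interval universal approximation.** The closest work is [1]. We take from it the decomposition into level sets, the use of all boxes inside a set, and summation in steps of one gap. Moving pairs of values by adding constants also appears in [1, 2]. The new ingredients here are the collapse of whole intervals inside a sum (Lemma 4), the three-state evaluation of a set (Lemma 5), the output construction without an exact zero (Lemma 6), and the necessity arguments for interval semantics.

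**Provable robustness.** Mirman et al. [7] establish limits of interval certification over the reals. Including all implicants to make a disjunctive normal form exact under uncertain inputs goes back to Huffman's hazard-free circuits [11].

## A Proofs of the Results in §3.1

### A.1 Proof of Lemma 1

(a) Write $z=ng$ and $\eta=n'g'$, with integers $-2^p\le n,n'<2^p$. Multiplication by $\pm g'/g$ sends $\{z,z^+\}$ exactly to $\{mg',(m+1)g'\}$, where $m=n$ or $m=-n-1$. Choose the sign so that $m$ and $n'$ are both negative or both nonnegative. Then $|n'-m|<2^p$, so $b=(n'-m)g'$ is a float and has the required properties.

(b) Separation gives $\sigma(b')\ne\sigma(b)$. Hence $w\otimes\omega\ne0$, which forces $|w|>1/2$. Also, $|w\otimes\omega|\le A_T\omega=2^{2-M}\le1$. If $|b|>16$, both gaps at $b$ are at least $2^{4-M}$, and $b'=b$ would follow. Thus $|b|\le16$ and $|b'|\le\mathrm{rnd}(17)\le20$. ∎

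### A.2 Proof of Corollary 1

The map in Lemma 1(a) is monotone. It sends one side of $z$ to values at most $\eta$ and the other to values at least $\eta^+$.

**Part 1.** Condition (C1) of [1] implies (R1). Their (C2) and (C3) imply $\sigma(\mathbb F)\subseteq\mathbb F$, and hence (R2). Condition (C2) also supplies $\eta$ with $|\eta|<4$ and $|\sigma(\eta)|,|\sigma(\eta^+)|\ge2^{e_{\min}+5}$, such that
$$\sigma(x)\le\sigma(\eta)<\sigma(\eta^+)\le\sigma(y)\qquad\text{for all finite }x\le\eta<y,$$
or the same with the inequalities between values reversed.

For a cut of $[-1,1]$, we have $\omega\le g\le1$ and $\omega\le g'\le2^{1-M}$. Thus $\omega\le g'/g\le2^{e_{\max}}$, and Lemma 1(a) applies with $|b|<4$. The preactivation is finite on $[-1,1]$, so the neuron separates the cut. Multiplication by $\lambda=1/16$ is exact on $\sigma(\eta)$ and $\sigma(\eta^+)$, and $\Omega/16<R$. This gives headroom.

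**Part 2.** The first seven functions have the form $tq(t)$ with $0\le q\le1$, where $q$ is nondecreasing and at least $1/2$ for $t>0$. Condition 1 holds with $(t_0,t_1)=(0,1)$.

Put $\lambda=1/16$ if $M\ge4$ and $\lambda=1$ otherwise, and let $\varphi=\lambda\otimes\sigma$. Both $\sigma$ and $\varphi$ vanish at $0$, are nonpositive on negative finite floats, and are nondecreasing on $[0,\Omega]$.

We have $\lambda\sigma(A_j)\ge\lambda A_j/2\ge\omega$ for $0\le j<T$, and $\sigma(A_j)\ge2\sigma(A_{j-1})$ for $1\le j<T$. Also, $\mathrm{rnd}(2y)>\mathrm{rnd}(y)$ for real $\omega\le y\le\Omega/2$. Hence
$$\varphi(0)<\varphi(A_0)<\dots<\varphi(A_{T-1}).$$
For every $j<T$, there is therefore an $\eta\ge0$ with $\eta^+-\eta=g_j$ and $\varphi(\eta)<\varphi(\eta^+)$.

For a cut of gap $g_e$, use Lemma 1(a) with $j=\max\{e-1,0\}$. If $e\ge1$, then $|w|=1/2$ and $|b|\le\Omega/2$. If $e=0$, then $|w|=1$ and $|b|<A_0<g_T/2$. Neither preactivation overflows on $\mathbb F$. This proves separation, with headroom when $\lambda=1/16$.

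Sigmoid and tanh are nondecreasing and bounded by $1$ on $\mathbb F^*$. They satisfy Condition 1 with $(t_0,t_1)=(-\Omega,0)$ and $(0,1)$, respectively. Both have $\sigma(1)<7/8\le\sigma(4)$, so $\sigma(\eta)<\sigma(\eta^+)$ for some $1\le\eta<4$. For every cut, $2^{-e_{\max}}\le g'/g\le2^{e_{\max}}$, and Lemma 1(a) applies. Infinite preactivations are harmless here, and $\lambda=1$ gives headroom.

**Part 3.** Sine satisfies Condition 1 with $(t_0,t_1)=(0,1)$. We have $\sigma(A_0)>0$, and $\sigma(t)\le t<3t/2\le\sigma(2t)$ for powers of two $t\in[A_0,1/2]$. So for the cuts of $[-1,1]$ we can choose $\eta$ as in Part 2, with $\lambda=1$. The preactivations stay in $[-5/4,5/4]$, where sine is increasing. This gives separation with headroom. Sine violates (C2), since it takes both signs on $\{4,7\}$ and on $\{-4,-7\}$.

Squareplus is nondecreasing and finite on $\mathbb F$, with $\sigma(0)=1$ and $\sigma(-\Omega)\le2^{-e_{\max}}\le1/256$. Thus Condition 1 holds. Since $1\le\sigma(1)<\sigma(4)$, the argument of Part 1 applies. Its unrounded value at $-\Omega$ is at least $1/(\Omega+1)>\omega/2$. It therefore has no zero in $\mathbb F$ and violates (C1).

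**Part 4.** Suppose a neuron separates the cut $0$. By Lemma 1(b), its preactivations at $0$ and $\omega$ lie in $[-20,20]$. Those at $\pm128$ have opposite signs and magnitudes at least $48$. So the preactivation interval of one side contains $20$ and $24$, and that of the other contains $-20$ and $-24$. Since $\sin20>0.9$ and $\sin24<-0.9$, both abstract outputs contain $0$. This is a contradiction. ∎

## B Proof of Theorem 2

We first record a calculation that is also used in §C. Let $h$ be a power of two with $A_0\le h\le g_T/2$, and put $q=h/A_T$. For a nonnegative finite float $K$,
$$K\le q\ \Rightarrow\ \Omega\otimes K<h,\qquad\qquad\Omega\otimes K>h\iff K\ge q(1+4\varepsilon).\tag{3}$$
Indeed, $\Omega=A_T(1-\varepsilon)$, and the neighbors of $h$ are $h(1-\varepsilon)$ and $h(1+2\varepsilon)$. The only possible float strictly between $q$ and $q(1+4\varepsilon)$ is $q(1+2\varepsilon)$. Finally,
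$$(1-\varepsilon)(1+2\varepsilon)<1+\varepsilon<(1-\varepsilon)(1+4\varepsilon).$$
For $h=g_T/2$, the threshold $q(1+4\varepsilon)$ equals $\varepsilon/2+2\varepsilon^2$.

**Part 1.** The interval $\mathcal X$ has at least $n=2^{M+1}e_{\max}-1$ interior points, and $|\mathbb F^*|\le3n\le n^2$. Choose a surjection $f:\mathcal X^2\to\mathbb F^*$ that vanishes on the four sides of the square. Depth one is impossible by coordinatewise monotonicity.

Suppose a depth-two network is exact for $f$. Write its output as $v_1\oplus\cdots\oplus v_m$, where the last term is the bias and the others have the form $w\otimes\sigma(P)$. Let $s_j$ be the partial sums, with $s_0=0$. We show that if $s_j$ is exact for $f$, then so is $s_{j-1}$.

On each side of the square, $s_j^\sharp=\{0\}$. Two floats sum to zero only when they are finite and opposite. Hence $v_j^\sharp$ is a single finite value on each side. The sides share corners, so it is the same value $c$ on all four.

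We claim that $v_j^\sharp=\{c\}$ on every box. This is clear for the bias. Otherwise $v_j=w\otimes\sigma(P)$, and $w\otimes\sigma(t)=c$ on the union $J$ of the four abstract values of $P$ on the sides. It suffices to show $P^\sharp(\mathcal X^2)\subseteq J$. This is trivial if one of the four is $\top$. If none is, then $P^\sharp(\mathcal X^2)$ is the hull of the four corner values, and $J$ is an interval containing them. The claim follows.

Since $f$ is surjective, so is the map $y\mapsto y\oplus c$ on $\mathbb F^*$. A nondecreasing surjection of a finite totally ordered set onto itself is the identity. Thus $c=0$, and $s_{j-1}^\sharp=s_j^\sharp$. By induction, $s_0=0$ is exact for $f$, which is a contradiction.

**Part 2.** Suppose all finite values of $\sigma$ have magnitude below $\varepsilon/2+2\varepsilon^2$. Consider an exact network for the function of Part 1. By (3), all finite output summands have magnitude at most $g_T/2$. Every finite partial sum therefore lies in $[-A_{T-1},A_{T-1}]$. No bias can then produce both $\Omega$ and $-\Omega$, which is a contradiction.

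Next suppose $\sigma$ has no nonzero value of magnitude below $3/2$. Consider an exact network for $f(x)=x\cdot\mathbf 1[|x|\le A_1]$. It has a hidden layer, since $f$ is not monotone. None of its output summands can equal $\pm\omega$.

Let $W=(-A_0,A_0)$, which has $2^{p+1}-1$ points. An addition whose result lies in $W$ is exact. If $b$ is the output bias, all the numbers $x-b$ with $x\in W$ are therefore floats, which forces $|b|\le\omega$. The output $A_0+2\omega$ is not of the form $y\oplus(\pm\omega)$, so $b=0$.

Let $v$ be the last output summand whose interval differs from $\{0\}$ on some two-point box in $W$. Let $s$ be the preceding partial sum. Then $s(x)+v(x)=x$ on $W$, and on each two-point box the widths of $s^\sharp$ and $v^\sharp$ add up to $\omega$. So at each step along $W$, one of $s,v$ increases by $\omega$ and the other has a singleton interval.

It follows that $v$ is not identically zero on $W$. Since it never equals $\pm\omega$, we may assume by symmetry that $v\ge2\omega$ throughout $W$. At the left endpoint of $W$ we then have $s<-A_0$, and no float is at distance $\omega$ from such a value. Hence $s$ is constant on $W$. The summand $v$ must then take $2^{p+1}-1$ positive values spaced by $\omega$, but at most $2^p$ such floats exist. ∎

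## C Technical Lemmas

### C.1 Proof of Lemma 3

Changing the signs of $\sigma$ and of the weights, assume $\sigma(t_1)=K>0$. Call $(\eta,\theta)$ a *ramp* if $\sigma$ is finite and takes values in $[\sigma(\eta),\sigma(\theta)]$ between these two points. Fix $e$, and put $h=g_e/2$.

**Choosing a weight.** Let $0<\kappa\le5/4$ be a float with $\Omega\otimes\kappa>h$. Let $w$ be the least positive float with $w\otimes\kappa>h$. In the following estimates, weights and products are measured in units of $\omega$. The ratio $w/w^-$ is at most $2$, $3/2$ or $4/3$ when $w^-$ is at least $1$, $2$ or $3$, respectively. We also have $w^-\otimes\kappa\le h$.

- For $e=0$, either $w=1$ or $w\kappa\le2\cdot\frac12$. Thus $w\kappa\le5/4$.
- For $e=1$, either $w\le2$ or $w\kappa\le\frac32\cdot\frac32$. Thus $w\kappa\le5/2$, which rounds to at most $2$.
- For $e=2$, either $w\le2$ or $w\kappa\le\frac32\cdot\frac52$. Thus $w\kappa<4$.
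- For $e\ge3$, either $w\le3$ or $w\kappa\le\frac43\cdot\frac98h$. Thus $w\kappa\le3h/2$, and $3h/2$ is a float.

So $w\otimes\kappa$ satisfies all the requirements on $c_e$. The same estimates show that for a float $\kappa'$ with $|\kappa'|\le\kappa/16$,
$$w\otimes\kappa'=0\quad(e\le3),\qquad\qquad|w\otimes\kappa'|\le g_e/16\quad(e\ge4).\tag{4}$$

**Choosing a ramp.** By (R1) and (3), $\Omega\otimes K>g_T/2\ge h$. If $(t_0,t_1)$ is narrow, use this ramp with $\kappa=K$.

Otherwise $t_0$ and $t_1$ lie on opposite sides of $J=[-4R,4R]$. Let $J_i$ be the smallest interval containing $J$ and $t_i$. Any two distinct points of $J_i$ form a narrow pair. Let $K_0=\sigma(m_0)$ be the maximum of $\sigma$ on $J_0$, and let $K_1=\sigma(m_1)$ be its minimum on $J_1$. Both $(t_0,m_0)$ and $(m_1,t_1)$ are ramps.

Since $4R\ge64$, Lemma 1(b) shows that $\sigma$ is not constant on $J$. Therefore
$$-K/256\le K_1<K_0\le K.$$
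There are three cases.

1. If $K_0\le K/16$, use $(m_1,t_1)$ with $\kappa=K$, and apply (4).
2. If $K_0>K/16$ and $\Omega\otimes K_0>h$, use $(t_0,m_0)$ with $\kappa=K_0$. Here (4) applies because $|\sigma(t_0)|\le K_0/16$.
3. Suppose $K_0>K/16$ and $\Omega\otimes K_0\le h$. Since $K_0>\varepsilon/32$, we have $\Omega\otimes K_0\ge\frac34g_{T-5}$. Thus $h\ge g_{T-5}\ge A_0$, and $e\ge4$. With $q=h/A_T$, (3) gives $K_1<K_0<q(1+4\varepsilon)$, which forces $K_1\le q$. Use $(m_1,t_1)$ with $\kappa=K$. If $K_1<0$, apply (4). Otherwise (3) gives $0\le w\otimes K_1\le\Omega\otimes K_1<h$.

In each case $l_e$ satisfies the required bounds. ∎

### C.2 Proof of Lemma 7

By symmetry, assume $t\ge0$. If $t\ge A_0$, multiplication by $\lambda=1/2$ is exact on both floats. Otherwise write $t=n\omega$ with $0\le n<2^p$. In units of $\omega$, the two products round to the nearest integer, with ties to even.

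- If $n$ is odd, take $\lambda=\frac12-\frac\varepsilon2$. Then $\lambda n$ rounds to at most $(n-1)/2$, and $\lambda(n+1)$ rounds to $(n+1)/2$. The tie at $n+1=2^p$ resolves this way because $2^{p-1}$ is even.
- If $n$ is even and $n\le2^{p-1}$, take $\lambda=\frac12+\varepsilon$. Then $\lambda n$ rounds to $n/2$, and $\lambda(n+1)$ rounds to at least $n/2+1$. The tie at $n=2^{p-1}$ resolves this way because $2^{p-2}$ is even.
- If $n$ is even and $n>2^{p-1}$, take $\lambda=\frac12-\varepsilon$. Then $\lambda n<(n-1)/2<\lambda(n+1)$, so the products lie on opposite sides of a half-integer.

In every case,
$$\lambda\Omega\le A_{T-1}(1+2\varepsilon)(1-\varepsilon)<A_{T-1}(1+\varepsilon),$$
and hence $\lambda\otimes\Omega\le A_{T-1}$. ∎
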